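# The Precision-Recall Frontier of Affine Flows on Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalizing flow can be pushed towards precision by training it on a Precision-Recall divergence, or by training it on the likelihood and lowering its sampling temperature. In this paper, we compare what the two methods guarantee for affine flows and log-concave targets in $\mathbb R^d$. At any fixed precision in $(0,1)$, the worst-case recall of the tempered likelihood model is $((2+o(1))\log d)^{-d/2}$. Training on the Precision-Recall divergence can at best replace the constant $2$ by $e/\pi$, although on particular targets it raises the recall to $e^{-o(d)}$. The main step is a comparison inequality between Gaussian and log-concave vectors whose error term has the optimal exponent. It also gives the sharp form $\sqrt{2\log d}+o(1)$ of the mean-norm estimate for isotropic convex bodies, previously known up to a universal constant.

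## 1. Introduction

When a generative model cannot represent its target, it either generates unlikely samples or ignores part of the data. Precision-recall curves measure these two failures separately (Sajjadi et al., 2018; Simon et al., 2019). Verine et al. (2023a) associate an $f$-divergence $\mathcal D_{\lambda\text{-PR}}$ with each point of the curve and train flows to minimise it. Their work shows how to aim at a trade-off, but not which trade-offs an architecture can reach.

The usual explanation for the trade-off is that the target has several modes. Yet in high dimension it already appears for the simplest flows and the simplest unimodal targets. This motivates the following question.

**Question 1.** *How much recall must an affine flow give up to reach a given precision on a log-concave target?*

There is also a cheaper way to gain precision: keep the maximum likelihood model and shrink its latent Gaussian (Kingma & Dhariwal, 2018). This leads to a second question.

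**Question 2.** *How much can be gained by minimising $\mathcal D_{\lambda\text{-PR}}$ instead of lowering the temperature?*

We address Questions 1 and 2 with the following contributions.

- We prove a comparison inequality between a log-concave vector and its moment-matched Gaussian at temperature $1/t$, with error $50\,d\,t\,e^{-t^2/2}$ (Theorem 1). The exponent is optimal.
- We determine the worst-case frontier of the tempered likelihood model, including its leading constant (Theorem 4).
- We show that training on $\mathcal D_{\lambda\text{-PR}}$ improves the $d$-th root of the worst-case recall by a factor of at most $\sqrt{2\pi/e}+o(1)\approx1.52$. On individual targets, the factor can be $(1+o(1))\sqrt{2\log d}$ (Theorem 6).

**Notation:** $P$ is the target and $\widehat P$ the model, with densities $p$ and $\widehat p$. The vector $G$ is standard Gaussian, $\Phi$ is the standard normal distribution function, and $\bar\Phi=1-\Phi$. We write $h$ for differential entropy, and $\operatorname{Tr}\psi(M)$ for the sum of $\psi$ over the eigenvalues of $M$. Unless stated otherwise, limits are taken as $d\to\infty$.

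## 2. Related works

Training on the PR-divergence was extended to GANs by Verine et al. (2023b). Limits on precision and expressivity have been derived from Lipschitz constraints (Tanielian et al., 2020; Verine et al., 2021). Lee et al. (2021) approximate log-concave targets with well-conditioned coupling flows. We study what a single affine layer achieves.

The closest results come from convex geometry. Following Eldan & Lehec (2014), Bizeul & Klartag (2025) compared the gauges of a Gaussian vector and of an isotropic log-concave vector $X$. With the third-moment bounds of Chen & Klartag (2026) and Letwin (2026), their estimate becomes
$$\mathbb E\|G\|\le C\sqrt{\log d}\;\mathbb E\|X\|$$
(Bizeul, 2026, Theorem 1.2). Multi-scale comparisons with a Lipschitz error term are proved by Paouris & Pathak (2026) for conditioned Gaussians, and in arXiv:2612.43060 for log-concave vectors. These works identify the order $\sqrt{\log d}$, up to universal constants. Such a constant changes the recall by a factor exponential in $d$. We obtain its optimal value.

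Our proof takes the one-step perturbation of stochastic localization (Eldan, 2013) and a spectral potential, as in the works above, and applies them at an extremal measure. The new step is to weight the directions of perturbation by the curvature of the potential. This lets us use a sharp third-moment inequality with constant $4$, in place of Letwin's directional bound with constant $8$.

## 3. Background

### 3.1. Affine flows and log-concave targets

A target is *log-concave* if $p=e^{-V}$ with $V:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ convex and lower semi-continuous. It is *isotropic* if its mean $m$ is $0$ and its covariance $\Sigma$ is $I$.

Affine flows generate exactly the non-degenerate Gaussians. Maximising the population likelihood gives $\mathcal N(m,\Sigma)$, and sampling this model at temperature $\tau>0$ gives
$$\widehat P_\tau=\mathcal N(m,\tau^2\Sigma).$$

We rely on the following consequence of Letwin (2026, Theorem 2.5). Its unweighted case is due to Chen & Klartag (2026); see also Balasubramanian & Kasiviswanathan (2026, Lemma 2.3).

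**Lemma A (Weighted third moments).** *Let $X$ be isotropic and log-concave in $\mathbb R^n$, and let $T_{ijl}=\mathbb E[X_iX_jX_l]$. For all $w_1,\dots,w_n\ge0$,*
$$\sum_{i,j,l}w_iw_jT_{ijl}^2\le4\sum_iw_i^2 .$$

### 3.2. Precision-Recall curve for generative models

The set $\mathrm{PRD}(P,\widehat P)$ consists of the pairs $(\alpha,\beta)$, called precision and recall, such that $\widehat P\ge\alpha\mu$ and $P\ge\beta\mu$ for some probability measure $\mu$. We call $\mu$ a *witness*. This set is downward closed, and is unchanged when the same invertible affine map is applied to both distributions. Its frontier is parametrised by
$$\alpha_\lambda(P\Vert\widehat P)=\int\min(\lambda p,\widehat p),\qquad \beta_\lambda=\alpha_\lambda/\lambda .$$
Verine et al. (2023a) show that $\alpha_\lambda=\min(1,\lambda)-\mathcal D_{\lambda\text{-PR}}$. Minimising the PR-divergence for each $\lambda$ therefore traces the best frontier of a model class.

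**Definition (Guaranteed recall).** Let $\beta^{\rm ML}(P,\alpha)$ be the supremum of the $\beta$ such that $(\alpha,\beta)\in\mathrm{PRD}(P,\widehat P_\tau)$ for some $\tau$. Let $\beta^{\rm PR}(P,\alpha)$ be the same supremum with $\widehat P$ ranging over all non-degenerate Gaussians. We set
$$B_d^{\rm ML}(\alpha)=\inf_P\beta^{\rm ML}(P,\alpha),\qquad B_d^{\rm PR}(\alpha)=\inf_P\beta^{\rm PR}(P,\alpha),$$
where $P$ ranges over log-concave targets on $\mathbb R^d$. The guaranteed precisions $A_d^{\rm ML}(\beta)$ and $A_d^{\rm PR}(\beta)$ are defined by exchanging the roles of $\alpha$ and $\beta$.

## 4. Precision and recall of the tempered flow

In this section, we address Question 1 for the likelihood model. All proofs are in Appendix A.

### 4.1. A sharp Gaussian comparison

To have high precision, a model must place its mass in a region where $V$ is not too large. Sublevel sets of $V$ are convex, so we start with an inequality for convex functions.

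**Theorem 1 (Gaussian comparison).** *Let $X$ be a log-concave vector in $\mathbb R^d$ with mean $m$ and covariance $\Sigma$. Let $F:\mathbb R^d\to[0,+\infty]$ be convex and lower semi-continuous. For every $t\ge4$,*
$$-\log\mathbb E\,e^{-F(m+\Sigma^{1/2}G/t)}\;\le\;\mathbb E F(X)+50\,d\,t\,e^{-t^2/2}. \tag{1}$$

Taking $F=0$ on the support of $P$ and $F=+\infty$ elsewhere gives
$$\widehat P_{1/t}(\operatorname{supp}P)\ge\exp\big(-50\,d\,t\,e^{-t^2/2}\big). \tag{2}$$
For a product of exponential laws, the left-hand side equals $\Phi(t)^d\le\exp(-d\,\bar\Phi(t))$. Hence the error term in (1) is optimal up to a factor $O(t^2)$, in every dimension.

Recall that a *gauge* is a finite, non-negative, convex and positively homogeneous function.

**Corollary 2 (Sharp mean-norm estimate).** *Uniformly over isotropic log-concave vectors $X$ and gauges $\|\cdot\|$ on $\mathbb R^d$,*
$$\mathbb E\|G\|\le\big(\sqrt{2\log d}+o(1)\big)\,\mathbb E\|X\| .$$
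*In particular, $\mathbb E\|G\|_K\le\sqrt{2\log d}+o(1)$ for every convex body $K$ whose uniform law is isotropic. The regular simplex attains this bound up to $o(1)$.*

### 4.2. The worst-case frontier

We can now control an explicit point of the PR curve.

**Theorem 3 (Precision at temperature $1/t$).** *Let $P$ be log-concave on $\mathbb R^d$, let $t\ge4$ and $0<u\le1/2$, and set $\lambda=(te^{4u})^d$. Then*
$$\alpha_\lambda(P\Vert\widehat P_{1/t})\ge\exp\big(-50\,d\,t\,e^{-t^2/2}\big)-3e^{-du^2}.$$

To state the matching bound, we write the required precision as $e^{-k}$, where $k=k_d>0$ satisfies
$$L:=\log(d/k)\to\infty\qquad\text{and}\qquad L=o(d). \tag{3}$$
This covers every fixed precision in $(0,1)$, for which $L\sim\log d$. It also covers precisions that tend to $0$ or to $1$ more slowly than exponentially.

**Theorem 4 (Frontier of the tempered flow).** *Under (3),*
$$B_d^{\rm ML}(e^{-k})=\big((2+o(1))L\big)^{-d/2}.$$

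The proof uses a temperature close to $1/\sqrt{2L}$, which does not depend on the target. Tuning the temperature to each target does not improve the constant $2$.

## 5. Optimising the PR-divergence instead

We now address Question 2. A flow trained on $\mathcal D_{\lambda\text{-PR}}$ may use any mean and any covariance. The following proposition limits what this freedom can achieve.

**Proposition 5 (An obstruction for all affine flows).** *Let $P$ be the product of $d$ standard exponential laws and $\widehat P$ any Gaussian. Every $(\alpha,\beta)\in\mathrm{PRD}(P,\widehat P)$ with $\alpha,\beta>0$ satisfies*
$$\log(1/\alpha)\ge d\;\bar\Phi\Big(\sqrt{2\pi/e}\;\beta^{-1/d}\Big).$$

**Theorem 6 (The gain from training).** *Under (3),*
$$\big((2+o(1))L\big)^{-d/2}\le B_d^{\rm PR}(e^{-k})\le\big((e/\pi-o(1))L\big)^{-d/2}.$$
*Moreover, there are log-concave targets $P^\star_d$ such that*
$$\beta^{\rm ML}(P^\star_d,e^{-k})=\big((2+o(1))L\big)^{-d/2}\qquad\text{and}\qquad\beta^{\rm PR}(P^\star_d,e^{-k})=e^{-o(d)}.$$

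The target $P^\star_d$ has a boundary close to its mean in a vanishing fraction of the directions. A temperature must shrink every direction to avoid this boundary, whereas a trained flow shrinks strongly only those few.

For comparison, we describe the other end of the curve. The lower bound below follows from the sharp entropy inequality of OpenAI (2026), which we use nowhere else.

**Proposition 7 (Fixed recall).** *For fixed $\beta\in(0,1)$, both $A_d^{\rm ML}(\beta)$ and $A_d^{\rm PR}(\beta)$ equal $\big(2\pi/e+o(1)\big)^{-d/2}$.*

The two requirements are therefore not symmetric. In the worst case, a fixed recall costs a constant factor of precision per dimension. A fixed precision costs a factor of order $\sqrt{\log d}$ of recall per dimension.

## 6. Practical considerations

Inequality (2) gives a temperature rule that depends only on the dimension. For $d=64\times64\times3$, the temperature $1/6$ places at least $94\%$ of the samples in the support of any log-concave target. The temperature $1/4$ places only about $68\%$ of them in the support of the exponential product. These statements concern the population mean and covariance, and do not include estimation error.

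## 7. Conclusion

We have determined, with its leading constant, how much recall a tempered affine flow must give up on log-concave targets. Training on the PR-divergence can help greatly on a given target, but does not remove the worst-case factor $(\log d)^{-d/2}$. We have not determined the constant for trained flows: it lies between $e/\pi$ and $2$, and we conjecture that it is $e/\pi$.

## Appendix A

### A.1. Proof of Lemma A

We may convolve with a small Gaussian, restrict to a large ball and return to isotropic position, since third moments converge under this approximation. So assume that $X$ has density $e^{-V}\mathbf 1_K$, with $K$ bounded, open and convex, and $V$ smooth and convex near $\overline K$.

In this setting, Letwin (2026, Section 2.1, Lemma 2.3 and Theorem 2.5) provides a smooth convex function $\varphi$, with bounded gradient and Hessian, that has the following properties. If $Z$ has density $e^{-\varphi}$, then $\nabla\varphi(Z)$ has the law of $X$, and $H=\nabla^2\varphi(Z)$ satisfies
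$$\mathbb EH=I,\qquad\mathbb E\operatorname{Tr}(WHWH)\le2\operatorname{Tr}W^2\quad\text{for every symmetric }W .$$

Take $X=\nabla\varphi(Z)$. Integration by parts in the coordinate $l$ gives
$$T_{ijl}=\mathbb E[H_{il}X_j]+\mathbb E[H_{jl}X_i].$$
Together with its two cyclic permutations, this identity gives $T_{ijl}=2\,\mathbb E[H_{ij}X_l]$. The $X_l$ are centred and orthonormal, so Bessel's inequality gives $\sum_lT_{ijl}^2\le4\operatorname{Var}(H_{ij})$. With $W=\operatorname{diag}(w)$,
$$\sum_{i,j,l}w_iw_jT_{ijl}^2\le4\big(\mathbb E\operatorname{Tr}(WHWH)-\operatorname{Tr}W^2\big)\le4\operatorname{Tr}W^2.\qquad\square$$

### A.2. Proof of Theorem 1

**Step 0: the potential.** Define the smooth functions
$$\psi(y)=50\,y^{-1/2}e^{-1/(2y)}\ \text{ for }y>0,\qquad\psi(y)=0\ \text{ for }y\le0,\qquad g(y)=y^2\psi'(y).$$
Differentiating gives $g(y)=\frac12(1-y)\psi(y)$. Hence $\psi$ increases on $[0,1/16]$, and
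$$2g'(y)-(1-y)\psi'(y)=-\psi(y). \tag{4}$$
With $z=1/y$, we have
$$g'(y)=\tfrac{50}{4}\,z^{1/2}(z^2-2z-1)\,e^{-z/2},$$
$$g'''(y)=\tfrac{50}{16}\,z^{5/2}(z^4-16z^3+54z^2-24z-3)\,e^{-z/2}.$$
Both are positive for $z\ge16$. Thus $g'$ is convex on $[0,1/16]$, vanishes at $0$ and is positive on the rest of this interval. Finally, since $e^8<3000$,
$$\tfrac1{16}\psi'\big(\tfrac1{16}\big)=1500\,e^{-8}>\tfrac12 . \tag{5}$$

**Step 1: an extremal pair.** The case $F\equiv+\infty$ is trivial. Otherwise, the functions $F_j(x)=\inf_{x'}\{F(x')+j|x-x'|\}$ are non-negative, convex and Lipschitz, and increase to $F$. By dominated convergence, we may assume that $F$ is Lipschitz. The function
$$U(a,R)=-\log\mathbb E\,e^{-F(a+R^{1/2}G)}$$
is then finite and continuous for $a\in\mathbb R^d$ and $R\succeq0$. By conditioning $X$ on large balls and passing to the limit, we may also assume that $X$ lies in a closed ball $K$.

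Let $\mathcal M$ be the set of log-concave probability measures on $K$, including those supported on lower-dimensional affine subspaces. This set is weakly compact, and each of its elements has a log-concave density on the affine hull of its support (Borell, 1974). For $\mu\in\mathcal M$ with mean $a$ and covariance $A$, and for $0\preceq Y\preceq I/16$, set
$$J(\mu,Y)=U\big(a,A^{1/2}YA^{1/2}\big)-\int F\,d\mu-\operatorname{Tr}\psi(Y).$$
Inequality (1) says that $J\le0$ at the law of $X$ and $Y=t^{-2}I$. The function $J$ is continuous on a compact set, so it has a maximiser $(\mu,Y)$. Suppose for contradiction that $J(\mu,Y)>0$.

Let $R=A^{1/2}YA^{1/2}$. If $R=0$, Jensen's inequality gives $J\le F(a)-\int F\,d\mu\le0$. Hence $R\ne0$.

Let $\Pi$ be the orthogonal projection onto the range of $A$, which has dimension $n\ge1$. Replacing $Y$ by $\Pi Y\Pi$ leaves $R$ unchanged and does not increase any ordered eigenvalue. We may thus assume $Y=\Pi Y\Pi$.

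Choose affine coordinates on the affine hull of the support of $\mu$ in which $\mu$ is isotropic on $\mathbb R^n$ and
$$R=\operatorname{diag}(y_1,\dots,y_n),\qquad 0\le y_l\le1/16,\qquad\text{not all }y_l=0 .$$
We keep the letters $F$ and $U$ in these coordinates. For a measure $\mu'$ with mean $a'$ and invertible covariance $A'$, the spectrum of $A'^{-1}R'$ does not depend on the affine coordinates. Therefore $(\mu,R)$ maximises
$$\widetilde J(\mu',R')=U(a',R')-\int F\,d\mu'-\operatorname{Tr}\psi(A'^{-1}R')$$
among log-concave $\mu'$ with the same support as $\mu$, and matrices $0\preceq R'\preceq A'/16$.

**Step 2: every $y_l$ is less than $1/16$.** Suppose that $y_l=1/16$, and let $R'$ be obtained by lowering this entry to $y>0$. As measures, $\mathcal N(0,R')\le\sqrt{y_l/y}\;\mathcal N(0,R)$. Hence
$$\widetilde J(\mu,R')-\widetilde J(\mu,R)\ge\psi(y_l)-\psi(y)-\tfrac12\log(y_l/y).$$
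By (5), this is positive for $y$ close to $y_l$, which contradicts maximality.

**Step 3: a second-order condition in each direction.** Fix $l$ with $y_l>0$, and let $E_l=e_le_l^{\top}$. For small $|\varepsilon|$, set
$$d\mu_\varepsilon=(1+\varepsilon x_l)\,d\mu,\qquad R_\varepsilon=R-\varepsilon^2E_l .$$
The support of $\mu$ is bounded, and a positive affine function is log-concave. So $\mu_\varepsilon$ is a log-concave probability measure. Its mean is $\varepsilon e_l$ and its covariance is
$$A_\varepsilon=I+\varepsilon T_l-\varepsilon^2E_l,\qquad (T_l)_{ij}=T_{ijl}=\int x_ix_jx_l\,d\mu .$$
By Step 2, the pair $(\mu_\varepsilon,R_\varepsilon)$ is admissible for small $|\varepsilon|$. The coefficient of $\varepsilon^2$ in $\widetilde J(\mu_\varepsilon,R_\varepsilon)$ is therefore non-positive. We examine its three terms.

First, $\int F\,d\mu_\varepsilon$ is affine in $\varepsilon$ and contributes nothing.

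Second, let $\Theta(s,y)$ be the Gaussian expectation of $e^{-F}$ when coordinate $l$ has mean $s$ and variance $y$, the other coordinates being as in $\mathcal N(0,R)$. This function is positive and smooth for $y>0$, and satisfies $\partial_y\Theta=\frac12\partial_s^2\Theta$. Consequently, for some real $b$,
$$\Theta(\varepsilon,y_l-\varepsilon^2)=\Theta(0,y_l)\big(1+b\varepsilon+O(\varepsilon^3)\big).$$
The coefficient of $\varepsilon^2$ in $U(\varepsilon e_l,R_\varepsilon)=-\log\Theta(\varepsilon,y_l-\varepsilon^2)$ is thus $b^2/2\ge0$.

It follows that the coefficient $S_l$ of $\varepsilon^2$ in $\operatorname{Tr}\psi(A_\varepsilon^{-1}R_\varepsilon)$ satisfies
$$S_l\ge0. \tag{6}$$

To compute $S_l$, note that $A_\varepsilon^{-1}R_\varepsilon$ has the same spectrum as
$$R_\varepsilon^{1/2}A_\varepsilon^{-1}R_\varepsilon^{1/2}=R-\varepsilon R^{1/2}T_lR^{1/2}+\varepsilon^2\big(R^{1/2}T_l^2R^{1/2}-(1-y_l)E_l\big)+O(\varepsilon^3).$$
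Write $f[y,y']=(f(y)-f(y'))/(y-y')$, with $f[y,y]=f'(y)$. For symmetric $\Delta$, the standard second-order expansion of a trace function is
$$\operatorname{Tr}\psi(R+\Delta)=\operatorname{Tr}\psi(R)+\sum_i\psi'(y_i)\Delta_{ii}+\frac12\sum_{i,j}\psi'[y_i,y_j]\,\Delta_{ij}^2+O(\|\Delta\|^3).$$
After symmetrising in $i$ and $j$, we obtain
$$S_l=-(1-y_l)\psi'(y_l)+\frac12\sum_{i,j}T_{ijl}^2\Big(y_i\psi'(y_i)+y_j\psi'(y_j)+y_iy_j\,\psi'[y_i,y_j]\Big).$$
The expression in large parentheses equals $g[y_i,y_j]$, which is the average of $g'$ between $y_i$ and $y_j$. Set $w_i=g'(y_i)$. Since $g'$ is convex, this average is at most $(w_i+w_j)/2$. Therefore
$$S_l\le-(1-y_l)\psi'(y_l)+\frac12\sum_{i,j}w_iT_{ijl}^2 . \tag{7}$$

**Step 4: weighting the directions.** We multiply (6) and (7) by $w_l$ and sum over the $l$ with $y_l>0$. Since $w_l=0$ when $y_l=0$, the sums may be extended to all $l$. The symmetry of $T$, Lemma A and (4) give
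$$\begin{aligned}0&\le-\sum_lw_l(1-y_l)\psi'(y_l)+\frac12\sum_{i,j,l}w_iw_lT_{ijl}^2\\&\le\sum_lw_l\big(2g'(y_l)-(1-y_l)\psi'(y_l)\big)=-\sum_lw_l\,\psi(y_l).\end{aligned}$$
The right-hand side is negative, because some $y_l$ is positive. This contradiction proves that $J\le0$. $\square$

### A.3. Proof of Corollary 2

We may assume that the gauge is not identically zero. Let $b=\max_{|x|=1}\|x\|$. The gauge is $b$-Lipschitz, and $\|x\|\ge b\langle x,\theta\rangle_+$ for some unit vector $\theta$. By the Gaussian Poincaré inequality,
$$\operatorname{Var}\|G\|\le b^2\le2\pi\,(\mathbb E\|G\|)^2 .$$
Rescale the gauge so that $\mathbb E\|G\|=t$. Then $W=\|G\|/t$ satisfies $\mathbb EW=1$ and $\mathbb EW^2\le8$. Set $\delta=50\,d\,t\,e^{-t^2/2}$. Theorem 1 with $F=s\|\cdot\|$ gives
$$s-4s^2\le1-\mathbb Ee^{-sW}\le-\log\mathbb Ee^{-sW}\le s\,\mathbb E\|X\|+\delta .$$
With $s=\sqrt\delta/2$, we obtain $\mathbb E\|X\|\ge1-4\sqrt\delta$. Now choose $t^2=2\log d+6\log\log d$. Then $\delta=O((\log d)^{-5/2})$, and
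$$\frac{\mathbb E\|G\|}{\mathbb E\|X\|}\le\frac t{1-4\sqrt\delta}=\sqrt{2\log d}+o(1).$$
If $X$ is uniform on $K$, then $\|X\|_K\le1$, which gives the second claim.

The isotropic regular simplex has inradius $\sqrt{(d+2)/d}$, and its unit facet normals have pairwise inner products $-1/d$. For this body,
$$\mathbb E\|G\|_K=\sqrt{\tfrac{d+1}{d+2}}\;\mathbb E\max_{i\le d+1}\xi_i=\sqrt{2\log d}-o(1),$$
where the $\xi_i$ are independent standard normal variables. $\square$

### A.4. Proof of Theorem 3

By affine invariance, assume that $P$ is isotropic, and let $X\sim P$. Then $h=\mathbb EV(X)\le\frac d2\log(2\pi e)$.

Fradelizi et al. (2016) show that $s\mapsto s^d\int p^s$ is log-concave on $(0,\infty)$. Bounding its logarithm by the tangent at $s=1$ gives, for $0<u\le1/2$,
$$\mathbb Ee^{u(V(X)-h)}\le e^{-du}(1-u)^{-d}\le e^{du^2}.$$
Take $F=u\,(V-h-2du)_+$. Since $x_+\le e^x$, we have $\mathbb EF(X)\le e^{-du^2}$. With $\delta=50\,d\,t\,e^{-t^2/2}$, Theorem 1 gives
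$$\int e^{-F}d\widehat P_{1/t}\ge e^{-\delta}-e^{-du^2}.$$
On the set $\{V>h+3du\}$ we have $e^{-F}\le e^{-du^2}$. Hence
$$\widehat P_{1/t}(V\le h+3du)\ge e^{-\delta}-2e^{-du^2}.$$
The usual lower tail bound for the $\chi^2$ law gives $\widehat P_{1/t}(t^2|x|^2<d-2du)\le e^{-du^2}$. Thus the set where both $V\le h+3du$ and $t^2|x|^2\ge d-2du$ has $\widehat P_{1/t}$-probability at least $e^{-\delta}-3e^{-du^2}$. On this set,
$$\log\frac{\widehat p(x)}{p(x)}=d\log t-\frac d2\log(2\pi)-\frac{t^2|x|^2}2+V(x)\le d\log t+4du=\log\lambda .$$
We conclude with $\alpha_\lambda\ge\widehat P_{1/t}(\widehat p\le\lambda p)$. $\square$

### A.5. Proof of Theorem 4

Condition (3) implies $k=o(d)$ and $k\ge e^{-o(d)}$. Fix $\eta\in(0,1/2)$.

**Lower bound on the recall.** Apply Theorem 3 with $t=(1+\eta)\sqrt{2L}$ and $u=\eta$. For large $d$,
$$50\,d\,t\,e^{-t^2/2}\le50\,t\,e^{-2\eta L}\,k\le k/2,\qquad e^{-k/2}-e^{-k}\ge\tfrac k2e^{-k}\ge3e^{-d\eta^2}.$$
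Hence $\alpha_\lambda\ge e^{-k}$ for every target, and $B_d^{\rm ML}(e^{-k})\ge e^{-k}(te^{4\eta})^{-d}$. Since $\eta$ is arbitrary, the lower bound follows.

**Upper bound on the recall.** Let $n=\lceil d/L\rceil$ and $d'=d-n$, and write $x=(x',x'')\in\mathbb R^n\times\mathbb R^{d'}$. We define $P^\star_d$ as a product. The coordinates of $x'$ are independent standard exponential variables shifted by $-1$, and $x''$ is uniform on the ball of radius $\sqrt{d'+2}$. This target is log-concave and isotropic.

Let $\mu$ be a witness for $(e^{-k},\beta)\in\mathrm{PRD}(P^\star_d,\widehat P_\tau)$, with $\beta>0$. It is supported where $x'\in[-1,\infty)^n$, so $\Phi(1/\tau)^n\ge e^{-k}$. Therefore $\bar\Phi(1/\tau)\le k/n\le Le^{-L}$, which gives
$$\tau^2\le\frac{1+o(1)}{2L}.$$

Let $C=\{|x''|^2\le(1+\eta)\tau^2d'\}$. By $\chi^2$ concentration, there is $c_\eta>0$ such that, for large $d$,
$$\mu(C^c)\le e^k\,\widehat P_\tau(C^c)\le e^{k-c_\eta d'}\le1/2 .$$
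It follows that
$$\beta\le2P^\star_d(C)\le2\big((1+\eta)\tau^2\big)^{d'/2}.$$
Since $L^{n/d}\to1$, we obtain $\beta^{2/d}\le(1+\eta+o(1))/(2L)$, uniformly in $\tau$. Letting $\eta\to0$ completes the proof. $\square$

### A.6. Proof of Proposition 5

The existence of a witness implies $\int\min(p/\beta,\widehat p/\alpha)\ge1$. The probability measure $\mu$ with density proportional to this minimum is then also a witness. It is log-concave and supported on $[0,\infty)^d$.

Let $N$ be the Gaussian with the same mean $(m_i)$ and covariance as $\mu$. Under $N$, the law of $x_i$ given $x_{<i}$ is $\mathcal N(\ell_i(x_{<i}),v_i^2)$, where $\ell_i$ is affine and $\mathbb E_\mu\ell_i=m_i$. Set $\rho_i=m_i/v_i$. The standard deviation of a non-negative log-concave variable is at most its mean, and $v_i^2\le\operatorname{Var}_\mu(x_i)$. Hence $\rho_i\ge1$.

A law supported on $[0,\infty)$ has KL divergence at least $-\log\Phi(\ell/v)$ from $\mathcal N(\ell,v^2)$. Using the optimality of moment matching, the chain rule and the convexity of $-\log\Phi$, we get
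$$\log\frac1\alpha\ge\mathrm{KL}(\mu\Vert\widehat P)\ge\mathrm{KL}(\mu\Vert N)\ge-\sum_i\log\Phi(\rho_i)\ge\sum_i\bar\Phi(\rho_i).$$
On the other hand, $h(\mu)\le h(N)=\sum_i\log(v_i\sqrt{2\pi e})$ and $m_i\ge1+\log m_i$. Therefore
$$\log\frac1\beta\ge\mathrm{KL}(\mu\Vert P)=\sum_im_i-h(\mu)\ge\sum_i\log\rho_i-\frac d2\log\frac{2\pi}e .$$
So the geometric mean of the $\rho_i$ is at most $\sqrt{2\pi/e}\,\beta^{-1/d}$. The function $s\mapsto\bar\Phi(e^s)$ is decreasing and convex on $[0,\infty)$, and Jensen's inequality applied to the numbers $\log\rho_i$ gives the result. $\square$

### A.7. Proof of Theorem 6

The lower bound follows from $B_d^{\rm PR}\ge B_d^{\rm ML}$ and Theorem 4. For the upper bound, Proposition 5 with $\alpha=e^{-k}$ gives $\bar\Phi(\sqrt{2\pi/e}\,\beta^{-1/d})\le e^{-L}$. Hence $(2\pi/e)\,\beta^{-2/d}\ge(2-o(1))L$.

For the last claim, take the target $P^\star_d$ of Appendix A.5, where $\beta^{\rm ML}(P^\star_d,e^{-k})$ was determined. Fix $\eta\in(0,1/2)$ and set
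$$\widehat P=\mathcal N\big(0,(4L)^{-1}I_n\big)\otimes\mathcal N\big(0,(1-\eta)I_{d'}\big),$$
$$C=\big\{\|x'\|_\infty\le1,\ \ (1-2\eta)d'\le|x''|^2\le d'\big\}.$$
Since $de^{-2L}=o(k)$ and $k\ge e^{-o(d)}$, we have for some $c_\eta>0$ and all large $d$
$$\widehat P(C)\ge(1-e^{-2L})^n\,(1-2e^{-c_\eta d'})\ge e^{-k}.$$
The ball of radius $\sqrt{d'+2}$ in $\mathbb R^{d'}$ has volume at most $e\,(2\pi e)^{d'/2}$. Thus, on $C$,
$$\frac{\widehat p}{p^\star_d}\le(e^2\sqrt L)^n\cdot e\,(1-\eta)^{-d'/2}e^{\eta d'}\le e^{2\eta d+o(d)}.$$
Taking $\widehat P$ conditioned on $C$ as a witness gives $\beta^{\rm PR}(P^\star_d,e^{-k})\ge e^{-2\eta d-o(d)}$. This holds for every $\eta\in(0,1/2)$, which proves the claim. $\square$

### A.8. Proof of Proposition 7

**Lower bound.** Let $X\sim P$ be isotropic and log-concave. We use three known inequalities:

- $h(P)\ge d$ (OpenAI, 2026);
- $\operatorname{Var}V(X)\le d$ (Fradelizi et al., 2016);
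- $\operatorname{Var}|X|^2\le8d$ (Chen & Klartag, 2026).

For the model $\widehat P_1$, they show that $\log(p/\widehat p)(X)$ has mean at most $\frac d2\log(2\pi/e)$ and variance at most $6d$. By Chebyshev's inequality, $\beta_\lambda\ge P(\lambda p\le\widehat p)\ge\beta$ for
$$\lambda=(2\pi/e)^{-d/2}\exp\big(-\sqrt{6d/(1-\beta)}\big).$$
Hence $A_d^{\rm PR}(\beta)\ge A_d^{\rm ML}(\beta)\ge\lambda\beta$.

**Upper bound.** Let $P=\mathrm{Exp}^{\otimes d}$, where $\mathrm{Exp}$ is the standard exponential law. For $1/2\le s<1$, let $r_s$ be the infimum of the Rényi divergence $D_s(\mathrm{Exp}\Vert N)$ over one-dimensional Gaussians $N$. Factor any Gaussian $\widehat p$ into its one-dimensional conditionals and integrate from the last coordinate to the first. For $(\alpha,\beta)\in\mathrm{PRD}(P,\widehat P)$, this gives
$$\alpha^{1-s}\beta^s\le\int p^s\,\widehat p^{\,1-s}\le e^{-(1-s)r_sd}.$$
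Thus $\limsup A_d^{\rm PR}(\beta)^{1/d}\le e^{-r_s}$.

It remains to let $s\uparrow1$. The divergence $D_s(\mathrm{Exp}\Vert N)$ is continuous in the mean and log-variance of $N$. Its sublevel sets are compact, because $D_s\ge D_{1/2}$ and $D_{1/2}\to\infty$ when these parameters leave every compact set. Since $D_s$ increases to the KL divergence, intersecting these nested sublevel sets shows that
$$r_s\uparrow\inf_N\mathrm{KL}(\mathrm{Exp}\Vert N)=\tfrac12\log(2\pi/e).\qquad\square$$
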